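# Moreau smoothing preserves most level sets in isotropic total variation denoising of planar BV images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing-based methods for total variation (TV) restoration replace the norm of the gradient by its Moreau envelope with parameter $1/\beta$. The usual bound on the resulting error is $O(\beta^{-1/2})$. This paper asks which level sets of the image are changed at all. We consider the isotropic TV of scalar functions on the two-dimensional torus. For denoising of data $b$ of bounded variation (BV) with fidelity weight $\mu$, the smoothed and unsmoothed minimizers have identical level sets, except for a set of gray levels of measure at most $C(1+\mu\,\mathrm{TV}(b))^{1/2}/\beta$. The order in $\beta$ and the square root are both optimal. Consequently, the error is $O(1/\beta)$ in the maximum norm and in total variation. For BV blurring kernels, or finitely many BV measurement functions, a change of contrast of size $O(1/\beta)$ turns the smoothed minimizer into an exact TV minimizer for data perturbed by $O(1/\beta)$. For denoising of $H^1$ data, accelerated alternating minimization reaches an $L^2$ error $\epsilon$ within $O(\epsilon^{-3/2})$ iterations.

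*MSC:* 94A08, 90C25, 49Q20

*Keywords:* Total variation; Moreau proximal smoothing; Level sets; Error bounds; Accelerated alternating minimization

## 1. Introduction

Total variation regularization [14] is a basic instance of the analysis sparsity model, with applications in denoising, deblurring and compressed sensing. One observes $b=Au^\circ+e$, where $A$ is a linear operator and $e$ is noise, and estimates the image $u^\circ$ by a solution $u^*$ of

$$\min_u\ F(u):=\mathrm{TV}(u)+\frac{\mu}{2}\|Au-b\|^2,\tag{1}$$

with $\mu>0$. Many solvers replace $|\nabla u|$ by its Moreau envelope $\min_z\{|z|+\frac\beta2|z-\nabla u|^2\}$, which is the Huber function. They approximate a solution $u_\beta$ of

$$\min_u\ F_\beta(u):=J_{1/\beta}(u)+\frac{\mu}{2}\|Au-b\|^2,\tag{2}$$

where $J_{1/\beta}$ is the smoothed TV defined in Section 2. This smoothing underlies FTVd [18], NESTA [5], SFISTA [17] and the smoothing-based accelerated alternating minimization (SAAM) method of Xie, Liao and Lei [19].

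Throughout, images are scalar functions in $L^2(\Omega)$, where $\Omega=\mathbb R^2/\mathbb Z^2$, the TV is isotropic, and $A$ is a bounded operator into a real Hilbert space $Y$. Thus we study the continuous model with the periodic boundary conditions used by FFT-based solvers.

Problems (1) and (2) are usually compared through the inequality $F_\beta\le F\le F_\beta+1/(2\beta)$; see [19, Proposition 1(3)] for its discrete form. Together with the strong convexity of the squared norm, it gives

$$\|A(u_\beta-u^*)\|\le(\mu\beta)^{-1/2}.\tag{3}$$

The Huber model has been studied in function spaces in [3,10], and the square-root order also appears for regularized TV flows [2]. First-order behavior is known in finite dimensions, for example for a fixed $\ell_1$ estimation problem [13], and in recovery bounds for tight frames under a restricted isometry condition [17]. However, the constants there depend on the instance or on the dimension. We are not aware of a published improvement of the order in (3) for general BV images. The level sets of (1) have been studied in [7,8,11], where the questions concern jumps and vanishing noise.

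In this paper, we ask how many level sets $\{u^*>r\}$ are moved by the smoothing. Since (2) is a global problem, one might expect all of them to move slightly. It turns out that for BV data most of them do not move. Our contributions are the following.

- For $A=I$ and $b\in BV$, the sets $\{u_\beta>r\}$ and $\{u^*>r\}$ coincide for all $r$ outside a set of measure at most $C_0(1+\mu\mathrm{TV}(b))^{1/2}/\beta$, where $C_0$ is an absolute constant. This bound is sharp up to the value of $C_0$. It doubles the exponent in (3), and it does so in the maximum norm and in total variation.
- If $A^*$ maps $Y$ boundedly into $BV$, then for any data a monotone relabeling of the gray levels of $u_\beta$, of size $O(1/\beta)$, solves (1) exactly for data within $O(1/\beta)$ of $b$. Hence stable recovery guarantees for (1) carry over to (2).
- For $A=I$ and $b\in H^1$, SAAM computes an image within $L^2$ distance $\epsilon$ of $u^*$ in $O(\epsilon^{-3/2})$ iterations. An $O(1/\epsilon)$ bound for the objective value, as in [19], gives only $O(\epsilon^{-2})$ for this task.

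The proof uses several known tools. The characterization of TV minimizers and subgradients by level sets is classical [7,8]. Testing a differentiated Euler–Lagrange equation with a second monotone field is used for linear growth problems in [12]. The use of the tangential derivative of $|\nabla u|$ goes back to Sternberg and Zumbrun [15], and Cabré [6] combined it with integration over level sets. Our treatment of short level curves follows an idea of Talenti [16]. The new step is to use these tools to measure the set of gray levels on which the smoothing is active.

The paper is organized as follows. Section 2 collects properties of the smoothed TV and of level sets. Section 3 proves the main estimate, and Section 4 derives the convergence results. Section 5 gives exactly solvable examples, and Section 6 concludes.

## 2. Smoothed total variation and level sets

### 2.1. Smoothed total variation

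We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\langle\cdot,\cdot\rangle$ for inner products, and $|S|$ for Lebesgue measure. Subsets of $\Omega$ that differ by a null set are identified. For $t\ge0$ and $u\in L^2(\Omega)$, define

$$J_t(u):=\sup\Big\{-\langle u,\operatorname{div}\sigma\rangle-\frac t2\|\sigma\|_2^2:\ \sigma\in C^\infty(\Omega;\mathbb R^2),\ |\sigma|\le1\Big\}.\tag{4}$$

Set $\mathrm{TV}:=J_0$, $\operatorname{Per}(E):=\mathrm{TV}(1_E)$ and $BV:=\{u\in L^2:\mathrm{TV}(u)<\infty\}$. For $t>0$, let $h_t(p)=p^2/(2t)$ if $0\le p\le t$, and $h_t(p)=p-t/2$ if $p\ge t$.

**Proposition 1.** *The following statements hold.*

*(1) $J_t$ is convex, nonnegative, lower semicontinuous in $L^2$ and translation invariant, and it does not increase under mollification. Moreover,*

$$\mathrm{TV}(u)-t/2\le J_t(u)\le\mathrm{TV}(u),\qquad J_t(u+w)\le J_t(u)+\mathrm{TV}(w).$$

*(2) If $t>0$, then $J_t(u)=tJ_1(u/t)$, and $J_t(u)=\int_\Omega h_t(|\nabla u|)$ for $u\in H^1(\Omega)$.*

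*(3) $\mathrm{TV}(u)=\int_{\mathbb R}\operatorname{Per}(\{u>r\})\,dr$.*

Parts (1) and (2) follow from (4), the identity $h_t(|\xi|)=\max_{|\sigma|\le1}\{\sigma\cdot\xi-t|\sigma|^2/2\}$, and mollification of $\sigma$. Part (3) is the coarea formula [1, Theorem 3.40].

Problems (1) and (2) have minimizers by the direct method, and these are unique when $A=I$. They are characterized by $\mu A^*(b-Au)\in\partial J_t(u)$, with $t=0$ and $t=1/\beta$, respectively. Subdifferentials are taken in $L^2$.

### 2.2. The defect of a level

Let $t\ge0$ and $g\in\partial J_t(u)$. We define the *defect* of the level $r$ by

$$s(r):=\operatorname{Per}(\{u>r\})-\int_{\{u>r\}}g.\tag{5}$$

For a measurable set $S\subset\mathbb R$, let $\Theta_S(r):=\int_0^r1_S$.

**Lemma 2.** *We have $\langle g,w\rangle\le\mathrm{TV}(w)$ for all $w\in L^2$. In particular, $\int_\Omega g=0$ and $s\ge0$. Furthermore, $\int_{\mathbb R}s\le t/2$, and*

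$$\mathrm{TV}(\Theta_S(u))\le\langle g,\Theta_S(u)\rangle+\int_Ss(r)\,dr.\tag{6}$$

*If $|S|<\infty$, then*

$$\mathrm{TV}(\Theta_S(u))\le\tfrac12|S|\,\|g\|_1+\int_Ss(r)\,dr.\tag{7}$$

**Proof.** By Proposition 1(1), $\langle g,w\rangle\le J_t(u+w)-J_t(u)\le\mathrm{TV}(w)$. The choices $w=\pm1$ and $w=1_{\{u>r\}}$ give $\int g=0$ and $s\ge0$.

Next, $\Theta_S(u)=\int_S(1_{\{u>r\}}-1_{\{r<0\}})\,dr$. Fubini's theorem and (4) yield

$$\langle g,\Theta_S(u)\rangle=\int_S\int_{\{u>r\}}g\,dx\,dr,\qquad \mathrm{TV}(\Theta_S(u))\le\int_S\operatorname{Per}(\{u>r\})\,dr.$$

This proves (6). It also proves (7), since $|\int_Eg|\le\|g\|_1/2$ for every $E$. Finally, taking $S=\mathbb R$ in the first identity,

$$\int_{\mathbb R}s=\mathrm{TV}(u)-\langle g,u\rangle\le\frac t2+J_t(u)-\langle g,u\rangle\le\frac t2+J_t(0)=\frac t2.\qquad\square$$

For denoising, a level set with zero defect solves a problem that does not involve $t$. For $E\subset\Omega$, put

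$$G_r(E):=\operatorname{Per}(E)+\mu\int_E(r-b).$$

**Lemma 3.** *Let $t\ge0$ and $g=\mu(b-u)\in\partial J_t(u)$. If $s(r)=0$ and $|\{u=r\}|=0$, then $\{u>r\}$ is the unique minimizer of $G_r$. In particular, when $A=I$, the set $\{u^*>r\}$ is the unique minimizer of $G_r$ for almost every $r$.*

**Proof.** Write

$$G_r(E)=\Big(\operatorname{Per}(E)-\int_Eg\Big)+\mu\int_E(r-u).$$

The first term is nonnegative by Lemma 2 and vanishes at $E=\{u>r\}$. The second term is minimized only by this set. If $t=0$, then $s=0$ almost everywhere by Lemma 2. Also, $|\{u=r\}|>0$ for at most countably many $r$. $\square$

## 3. The level set estimate

Lemma 2 shows that the integral of the defect is $O(t)$. The next theorem shows that, for subgradients in $BV$, the defect vanishes outside a set of measure $O(t)$.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $t>0$, $g\in\partial J_t(u)$ and $\lambda\ge0$, and suppose that $f:=g+\lambda u\in BV$. Then*

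$$|\{r\in\mathbb R:s(r)>0\}|\le C_0\,t\,(1+\mathrm{TV}(f))^{1/2}.\tag{8}$$

Since $u$ may be discontinuous, we first treat a smooth approximate problem.

### 3.1. A smooth approximate problem

For an integer $n\ge1$ and $p\ge0$, set

$$a_n(p):=p\,(1+p^{2n})^{-1/(2n)},\qquad H_n(p):=\int_0^pa_n.$$

Then $a_n'>0$ and $0\le a_n<1$. The inequality $(1+x)^{-1/(2n)}\ge1-x/(2n)$ for $x\geq0$ gives

$$0\le p-a_n(p)\le\frac{p^{2n+1}}{2n}\quad(p\le1),\qquad 0\le1-a_n(p)\le\frac{p^{-2n}}{2n}\quad(p\ge1).$$

Consequently,

$$0\le h_1-H_n\le\frac1n,\qquad p\,(1-a_n(p))\le\frac1{2n}\quad(p\ge1).\tag{9}$$

Since $(1+p^{2n})^{1/(2n)}\le(1+p^2)^{1/2}$, we also have

$$p\le\sqrt5\,a_n(p)\quad(0\le p\le2).\tag{10}$$

**Lemma 5.** *For $\lambda>0$ and $f\in C^\infty(\Omega)$, there is $u\in C^\infty(\Omega)$ such that*

$$\lambda u-\operatorname{div}\sigma=f,\qquad\sigma:=(1+|\nabla u|^{2n})^{-1/(2n)}\nabla u.\tag{11}$$

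*It minimizes $\int H_n(|\nabla w|)+\frac\lambda2\|w\|_2^2-\langle f,w\rangle$ over $w\in H^1(\Omega)$.*

**Proof.** Let $K=\|\nabla f\|_\infty/\lambda$. Choose a smooth function $\chi$ with $\chi=0$ on $[0,K+1]$, $0\le\chi''\le1$, and $\chi''=1$ on $[K+2,\infty)$. The integrand $H_n(|\xi|)+\chi(|\xi|)$ is smooth, and its Hessian lies between two positive multiples of the identity. The functional with this integrand has a minimizer $u\in H^1$, which is smooth by the De Giorgi–Nash and Schauder theorems [9].

For a unit vector $e$, the derivative $w=\partial_eu$ satisfies $\lambda w-\operatorname{div}(Q\nabla w)=\partial_ef$, with $Q$ smooth and positive definite. At a maximum point of $w$, this gives $\lambda w\le\partial_ef$. Hence $|\nabla u|\le K$, so $\chi$ is inactive and (11) holds. The minimizing property follows by convexity. $\square$

The following lemma is the key step, and it is where we use that the domain is two-dimensional.

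**Lemma 6.** *The solution in Lemma 5 satisfies*

$$\big|u(\{|\nabla u|\le1\})\big|\le C_0(1+\|\nabla f\|_1)^{1/2},$$

*where $C_0$ is independent of $n$, $\lambda$ and $f$.*

**Proof.** Write $V=\|\nabla f\|_1$, $a=a_n$, $p=|\nabla u|$ and $g=f-\lambda u=-\operatorname{div}\sigma$. Where $p>0$, let $\nu=\nabla u/p$, and let $\tau$ be its rotation by $\pi/2$.

*Step 1: two integral estimates.* Let $\zeta$ be a smooth field with $|\zeta|\le1$ and $\zeta\cdot\nabla u\ge0$. Then

$$\int\operatorname{div}\sigma\,\operatorname{div}\zeta=\int\nabla g\cdot\zeta=\int\nabla f\cdot\zeta-\lambda\int\nabla u\cdot\zeta\le V.\tag{12}$$

Taking $\zeta=\sigma$ gives

$$\|g\|_2^2\le V.\tag{13}$$

Now fix a smooth $\varphi$ with $\varphi=0$ on $[0,1]$, $\varphi=1$ on $[2,\infty)$ and $0\le\varphi'\le2$. Take $\zeta=\varphi(p)\nu$, extended by zero where $p=0$. Two integrations by parts show that the left side of (12) equals $\int\operatorname{tr}(D\sigma\,D\zeta)$.

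Where $p<1$, we have $D\zeta=0$. Elsewhere, let $U$ be the Hessian of $u$. Then $D\sigma=PU$ and $D\zeta=QU$, where, in the basis $(\nu,\tau)$,

$$P=\operatorname{diag}\big(a'(p),\,a(p)/p\big),\qquad Q=\operatorname{diag}\big(\varphi'(p),\,\varphi(p)/p\big).$$

These entries are nonnegative, and $U_{\tau\nu}=\partial_\tau p$. Therefore

$$\operatorname{tr}(PUQU)=\sum_{i,j}P_{ii}Q_{jj}U_{ij}^2\ge\frac{a(p)}{p}\,\varphi'(p)\,(\partial_\tau p)^2.$$

By the Cauchy–Schwarz inequality on $\{1\le p\le2\}$, together with (12) and (10),

$$\int p\,|\partial_\tau\varphi(p)|\le V^{1/2}\Big(\int_{\{1\le p\le2\}}\frac{p^3\varphi'(p)}{a(p)}\Big)^{1/2}\le(8\sqrt5\,V)^{1/2}\le5V^{1/2}.\tag{14}$$

*Step 2: an inequality on each level curve.* Extend $g$ periodically, and let $Mg(x)$ be the supremum of the averages of $|g|$ over discs centered at $x$ of radius at most $1/2$. The Hardy–Littlewood theorem and (13) give, with an absolute constant $C_M$,

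$$\|Mg\|_1\le\|Mg\|_2\le C_MV^{1/2}.\tag{15}$$

Let $r\in u(\{p\le1\})$ be a regular value of $u$. Some component $\Gamma$ of $\{u=r\}$ contains a point with $p\le1$. This component is a smooth closed curve, and we denote its length by $\ell$. We claim that

$$\int_\Gamma\Big(\frac12|\partial_\tau\varphi(p)|+\frac{2(1+Mg)}{p}\Big)\,d\mathcal H^1\ge1.\tag{16}$$

There are three cases.

(a) Suppose that $p\ge2$ somewhere on $\Gamma$. Then $\varphi(p)$ takes both values $0$ and $1$ on the closed curve, so $\int_\Gamma|\partial_\tau\varphi(p)|\ge2$.

(b) Suppose that $p<2$ on $\Gamma$ and $\ell\ge1$. Then $\int_\Gamma2/p\ge1$.

(c) Suppose that $p<2$ on $\Gamma$ and $\ell<1$. Then $\Gamma$ lifts to a simple closed curve in $\mathbb R^2$. The enclosed region $E$ lies in the disc of radius $\ell/2$ about any point of the curve. The field $\nu$ is either the inner normal of $E$ along the whole curve or the outer normal along the whole curve. By (10) and the divergence theorem,

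$$\int_\Gamma p\le\sqrt5\int_\Gamma a(p)=\sqrt5\,\Big|\int_Eg\Big|\le\frac{\sqrt5\,\pi}{4}\,\ell^2\inf_\Gamma Mg\le2\ell^2\inf_\Gamma Mg.$$

Since $\ell^2\le\int_\Gamma p\int_\Gamma p^{-1}$, it follows that $\int_\Gamma2Mg/p\ge1$. This proves (16).

*Step 3: integration over the levels.* By Sard's theorem, almost every $r$ is a regular value. We integrate (16) in $r$ and use the coarea formula, (14) and (15):

$$|u(\{p\le1\})|\le\frac12\int p\,|\partial_\tau\varphi(p)|+2+2\|Mg\|_1\le2+\Big(\frac52+2C_M\Big)V^{1/2}.$$

Thus $C_0=5+2C_M$ suffices. $\square$

### 3.2. Proof of Theorem 4

Since $\partial J_t(u)$ is nonempty, $u\in BV$. The case $\lambda=0$ therefore follows from the case $\lambda>0$ by letting $\lambda\downarrow0$ in $\mathrm{TV}(g+\lambda u)\le\mathrm{TV}(g)+\lambda\mathrm{TV}(u)$. Replacing $(u,\lambda)$ by $(u/t,\lambda t)$ leaves $g$ and $f$ unchanged and divides all levels by $t$. Hence we may assume that $t=1$ and $\lambda>0$.

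Let $f_n$ be mollifications of $f$, so that $f_n\to f$ in $L^2$ and $\|\nabla f_n\|_1\le\mathrm{TV}(f)$. Let $u_n$ solve (11) with index $n$ and right side $f_n$, and set $g_n=f_n-\lambda u_n$.

We first show that $u_n\to u$. The function $u$ minimizes the $\lambda$-strongly convex functional

$$\mathcal G(w)=J_1(w)+\frac\lambda2\|w\|_2^2-\langle f,w\rangle.$$

By Lemma 5 and (9), every smooth $w$ satisfies

$$\mathcal G(u_n)\le\mathcal G(w)+\frac1n+\langle f_n-f,u_n-w\rangle.$$

Letting $w$ run through mollifications of $u$, we obtain

$$\frac\lambda2\|u_n-u\|_2^2\le\mathcal G(u_n)-\mathcal G(u)\le\frac1n+\|f_n-f\|_2\|u_n-u\|_2.$$

Thus $u_n\to u$ and $g_n\to g$ in $L^2$. After passing to a subsequence, $u_n\to u$ almost everywhere.

Define $s_n$ by (5), with $(u_n,g_n)$ in place of $(u,g)$. Whenever $|\{u=r\}|=0$, we have $1_{\{u_n>r\}}\to1_{\{u>r\}}$ in $L^2$. Lower semicontinuity of the perimeter then gives

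$$s(r)\le\liminf_ns_n(r)\quad\text{for almost every }r.\tag{17}$$

At a regular value $r$ of $u_n$, the divergence theorem gives

$$s_n(r)=\int_{\{u_n=r\}}\big(1-a_n(|\nabla u_n|)\big)\,d\mathcal H^1\ge0.$$

Put $S_n=u_n(\{|\nabla u_n|\le1\})$. By the coarea formula and (9),

$$\int_{\mathbb R\setminus S_n}s_n\le\int_{\{|\nabla u_n|>1\}}|\nabla u_n|\big(1-a_n(|\nabla u_n|)\big)\le\frac1{2n}.$$

Hence, for every $\eta>0$, Lemma 6 yields

$$\int_{\mathbb R}\min\{s_n/\eta,1\}\le|S_n|+\frac1{2n\eta}\le C_0(1+\mathrm{TV}(f))^{1/2}+\frac1{2n\eta}.$$

By (17) and Fatou's lemma, $\int\min\{s/\eta,1\}\le C_0(1+\mathrm{TV}(f))^{1/2}$. Letting $\eta\downarrow0$ proves (8). $\square$

## 4. Convergence analysis

### 4.1. Denoising

**Theorem 7.** *Let $A=I$, $b\in BV$ and $\mu,\beta>0$, and set*

$$\delta:=\frac{C_0(1+\mu\mathrm{TV}(b))^{1/2}}{\beta}.$$

*There is a set $S\subset\mathbb R$ with $|S|\le\delta$ such that*

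$$\{u_\beta>r\}=\{u^*>r\}\quad\text{for all }r\notin S.\tag{18}$$

*Moreover,*

$$\|u_\beta-u^*\|_\infty\le\delta,\qquad\mathrm{TV}(u_\beta-u^*)\le\frac1{2\beta}+\mu\|b\|_2\,\delta.\tag{19}$$

**Proof.** Let $g_\beta=\mu(b-u_\beta)$ and $g^*=\mu(b-u^*)$. Apply Theorem 4 to $(u_\beta,g_\beta)$ with $t=1/\beta$ and $\lambda=\mu$, so that $f=\mu b$. The set $S=\{s>0\}$ has measure at most $\delta$. By Lemma 3, for almost every $r\notin S$, both sets in (18) are the unique minimizer of $G_r$. Adding a null set to $S$ proves (18).

By (18) and Fubini's theorem, almost everywhere in $\Omega$,

$$u_\beta-u^*=\int_S\big(1_{\{u_\beta>r\}}-1_{\{u^*>r\}}\big)\,dr=\Theta_S(u_\beta)-\Theta_S(u^*).$$

The first equality gives the maximum norm bound.

Comparing each minimizer with the zero function shows that $\|g_\beta\|_1$ and $\|g^*\|_1$ are at most $\mu\|b\|_2$. By Lemma 2, the defects of $u_\beta$ and $u^*$ have integrals at most $1/(2\beta)$ and $0$, respectively. Applying (7) to $\Theta_S(u_\beta)$ and to $\Theta_S(u^*)$ gives the second bound. $\square$

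The data in Theorem 7 may be discontinuous and unbounded. Since $\mathrm{TV}(u_\beta-u^*)$ includes the jump part of the derivative, (19) also shows that the heights of the edges converge at first order, in $L^1$ along the edges.

### 4.2. Deblurring and compressed sensing

For a general operator, the levels are coupled through the data term, and Lemma 3 is not available. Theorem 4 leads instead to a backward error bound. Assume that

$$\mathrm{TV}(A^*y)\le\kappa\|y\|\quad\text{for all }y\in Y.\tag{20}$$

Convolution with a kernel $k\in BV$ satisfies (20) with $\kappa=\mathrm{TV}(k)$. This includes Gaussian, averaging and out-of-focus blurs. Finitely many measurements $\langle\phi_j,u\rangle$ with $\phi_j\in BV$ satisfy (20) with $\kappa^2=\sum_j\mathrm{TV}(\phi_j)^2$. This includes Fourier samples and pixel averages.

**Theorem 8.** *Assume (20). Let $b\in Y$, let $u_\beta$ be any solution of (2), and set*

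$$\delta:=\frac{C_0(1+\mu\kappa\|b\|)^{1/2}}{\beta}.$$

*There are a nondecreasing 1-Lipschitz function $\Psi:\mathbb R\to\mathbb R$ and data $b'\in Y$, with*

$$\sup_r|\Psi(r)-r|\le\delta,\qquad\|b'-b\|\le\|A\|\,\delta,$$

*such that $\Psi(u_\beta)$ solves (1) with data $b'$. Moreover, every solution $u^*$ of (1) with data $b$ satisfies*

$$\|A(u_\beta-u^*)\|\le\|A\|\,\delta.\tag{21}$$

**Proof.** Let $g=\mu A^*(b-Au_\beta)\in\partial J_{1/\beta}(u_\beta)$. Comparison with the zero function gives $\|b-Au_\beta\|\le\|b\|$, so $\mathrm{TV}(g)\le\mu\kappa\|b\|$. By Theorem 4 with $\lambda=0$, the set $S=\{s>0\}$ has measure at most $\delta$. Define

$$\Psi=\Theta_{\mathbb R\setminus S},\qquad v=\Theta_S(u_\beta),\qquad b'=b-Av.$$

Since $r-\Psi(r)=\Theta_S(r)$, we have $\|v\|_\infty\le\delta$, and the bounds on $\Psi$ and $b'$ follow.

The defect vanishes on $\mathbb R\setminus S$, so (6) gives $\mathrm{TV}(\Psi(u_\beta))\le\langle g,\Psi(u_\beta)\rangle$. As $\langle g,w\rangle\le\mathrm{TV}(w)$ for all $w$, it follows that $g\in\partial\mathrm{TV}(\Psi(u_\beta))$. We also have $g=\mu A^*(b'-A\Psi(u_\beta))$. This is the optimality condition for (1) with data $b'$.

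Finally, let $g^*=\mu A^*(b-Au^*)$ and $d=A(u_\beta-u^*)$. By monotonicity of $\partial\mathrm{TV}$,

$$0\le\langle g-g^*,\Psi(u_\beta)-u^*\rangle=-\mu\langle d,d-Av\rangle.$$

Hence $\|d\|\le\|Av\|\le\|A\|\delta$. $\square$

**Remark 9.** Assume (20), and fix $u^\circ$, $\mu$ and $q\in[1,\infty]$. Suppose that, for all data $b'$, every solution $\hat u$ of (1) obeys $\|\hat u-u^\circ\|_q\le\omega(\|b'-Au^\circ\|)$, where $\omega$ is nondecreasing. Then Theorem 8 gives, for $b=Au^\circ+e$,

$$\|u_\beta-u^\circ\|_q\le\omega\big(\|e\|+\|A\|\delta\big)+\delta.$$

In this sense, smoothing acts like additional noise of size $O(1/\beta)$.

### 4.3. Iteration complexity of SAAM

Let $A=I$. In the continuous setting, we use the following form of the smoothing-based accelerated iteration of [19]. Start from $y^1=u^0=\int_\Omega b$ and $\theta_1=1$, and compute, with the convention $0\cdot(0/0)=0$,

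$$\begin{aligned}
z^k&=\max\{|\nabla y^k|-1/\beta,\,0\}\,\nabla y^k/|\nabla y^k|,\\
u^k&=\arg\min_{u\in H^1}\Big\{\frac\beta2\|\nabla u-z^k\|_2^2+\frac\mu2\|u-b\|_2^2\Big\},\\
\theta_{k+1}&=\frac{1+\sqrt{1+4\theta_k^2}}2,\qquad y^{k+1}=u^k+\frac{\theta_k-1}{\theta_{k+1}}(u^k-u^{k-1}).
\end{aligned}\tag{22}$$

We use the bound of Beck and Teboulle [4, Theorem 4.4], whose proof holds in any Hilbert space. For the sum of a continuous convex function and a convex function with $L$-Lipschitz gradient, $k$ accelerated proximal gradient steps of length $1/L$ leave an objective gap of at most $2LR^2/(k+1)^2$. Here $R$ is the initial distance to a minimizer.

**Corollary 10.** *If $A=I$ and $b\in H^1(\Omega)$, then for $k\ge1$,*

$$\|u^k-u^*\|_2\le\frac{C_0(1+\mu\mathrm{TV}(b))^{1/2}}{\beta}+\frac{2\sqrt{\beta/\mu}\,\|\nabla b\|_2}{k+1}.$$

*In particular, with $\beta=2C_0(1+\mu\mathrm{TV}(b))^{1/2}/\epsilon$, we have $\|u^k-u^*\|_2\le\epsilon$ after $O(\epsilon^{-3/2})$ iterations.*

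**Proof.** After subtracting a constant, we may assume that $b$ has mean zero. Then so do $u_\beta$ and all $u^k$ and $y^k$. The map $b\mapsto u_\beta$ is a proximal map, hence nonexpansive in $L^2$, and it commutes with translations. Taking difference quotients gives $u_\beta\in H^1$ and $\|\nabla u_\beta\|_2\le\|\nabla b\|_2$.

Equip the mean-zero subspace of $H^1$ with the norm $\|\nabla\cdot\|_2$. On this space, $J_{1/\beta}$ has a $\beta$-Lipschitz gradient. Up to terms independent of $u$, its quadratic model at $y^k$ is

$$\beta\langle\nabla y^k-z^k,\nabla(u-y^k)\rangle+\frac\beta2\|\nabla(u-y^k)\|_2^2,$$

which differs from $\frac\beta2\|\nabla u-z^k\|_2^2$ by a constant. Thus (22) is the accelerated proximal gradient method for $F_\beta$, in accordance with the equivalence observed in [19]. Therefore

$$\frac\mu2\|u^k-u_\beta\|_2^2\le F_\beta(u^k)-F_\beta(u_\beta)\le\frac{2\beta\|\nabla b\|_2^2}{(k+1)^2}.$$

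Combining this with (19) completes the proof. $\square$

## 5. Exactly solvable examples

We verify both examples by the same criterion. Let $\sigma$ be a Lipschitz field with $|\sigma|\le1$, and let $g=-\operatorname{div}\sigma$. Mollifying $\sigma$ in (4) shows that $J_t(w)\ge\langle g,w\rangle-\frac t2\|\sigma\|_2^2$ for all $w$. Consequently,

$$J_t(u)\le\langle g,u\rangle-\frac t2\|\sigma\|_2^2\quad\Longrightarrow\quad g\in\partial J_t(u).\tag{23}$$

### 5.1. The order in $\beta$

Let $A=I$, $\mu=1$ and $b(x)=\cos2\pi x_1$. For $t\ge0$, put

$$u=\frac{t\,b}{t+4\pi^2},\qquad\sigma=\frac{\nabla b}{t+4\pi^2}.$$

Then $|\sigma|<1$, $\nabla u=t\sigma$ and $-\operatorname{div}\sigma=b-u$, and the inequality in (23) is an equality. Hence

$$u^*=0,\qquad u_\beta=\frac{b}{1+4\pi^2\beta}.$$

The level sets differ whenever $0<|r|<(1+4\pi^2\beta)^{-1}$. Thus the order $1/\beta$ cannot be improved in any of the bounds of Theorem 7, even for fixed smooth data. The same functions remain minimizers when $A$ is the orthogonal projection onto the span of $b$, so the order in (21) is also optimal.

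### 5.2. The dependence on the data

**Proposition 11.** *Let $A=I$, let $n\ge1$ be an integer, and let $\mu=4n$ and $\beta\ge n$. There is $b\in BV$ with $\|b\|_\infty\le4$ and $4n^2\le\mu\mathrm{TV}(b)\le48n^2$ such that*

$$\big|\{r:\{u_\beta>r\}\ne\{u^*>r\}\}\big|\ge\frac{n}{32\beta}\ge\frac{(1+\mu\mathrm{TV}(b))^{1/2}}{224\,\beta}.$$

**Proof.** Set $t=1/\beta$ and $R=1/(4n)=1/\mu$. Divide $\Omega$ into $n^2$ equal squares with centers $x_i$, $1\le i\le n^2$. In the $i$th square, write $\rho=|x-x_i|$ and define

$$m(\rho)=\max\big\{0,\min\{\rho/R,\,2-\rho/R\}\big\},\qquad\psi=\int_\rho^{\infty}m.$$

The field $\sigma=\nabla\psi$ is Lipschitz on $\Omega$, and $|\sigma|\le1$. The function $g=-\operatorname{div}\sigma$ equals $2/R$ for $\rho<R$, equals $2/\rho-2/R$ for $R<\rho<2R$, and vanishes elsewhere. Let $B_i$ be the disc of radius $R$ about $x_i$, and put

$$c_i=1+itR,\qquad u=t\psi+\sum_ic_i1_{B_i},\qquad b=u+Rg.$$

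By Proposition 1,

$$J_t(u)\le\frac t2\|\sigma\|_2^2+2\pi R\sum_ic_i=\langle g,u\rangle-\frac t2\|\sigma\|_2^2.$$

Since $g=\mu(b-u)$, (23) shows that $u=u_\beta$.

We have $1\le c_i\le5/4$ and $0\le t\psi\le1/4$, so $\|b\|_\infty\le4$. In each square, the total variations of $c_i1_{B_i}$, $t\psi$ and $Rg$ are at most $\frac52\pi R$, $\pi R$ and $(8+4\ln2)\pi R$, respectively. Hence $\mathrm{TV}(b)\le12n$. The jumps across the circles $\partial B_i$ alone give $\mathrm{TV}(b)\ge n$.

On $B_i$, we have $u=c_i+tR-t\rho^2/(2R)$. The ranges of $u$ on different discs are disjoint, and $u<1$ outside the discs. Consider a level

$$r=c_i+tR-\frac{t\varrho^2}{2R},\qquad0<\varrho<R/2.$$

The set $E=\{u>r\}$ consists of the discs $B_j$ with $j>i$ and the disc $B$ of radius $\varrho$ about $x_i$. Removing $B$ decreases $G_r$, because

$$G_r(E)-G_r(E\setminus B)=2\pi\varrho-\frac{2\pi\varrho^2}{R}-\frac{\pi t\varrho^4}{4R^2}\ge\pi\varrho\Big(1-\frac{tR}{32}\Big)>0.$$

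By Lemma 3, $E\ne\{u^*>r\}$ for almost every such $r$. These levels fill $n^2$ disjoint intervals of length $tR/8$, whose total length is $n/(32\beta)$. The last inequality in the statement follows from $1+48n^2\le49n^2$. $\square$

## 6. Conclusions

We have shown that, in isotropic TV denoising of BV data on the two-dimensional torus, Moreau smoothing changes the level sets only for a set of gray levels of measure $O\big((1+\mu\mathrm{TV}(b))^{1/2}/\beta\big)$, and that this bound is sharp. The estimate behind this result gives first-order error bounds in the maximum norm and in total variation. It also gives a backward error bound for operators satisfying (20), and an improved iteration bound for SAAM in denoising of $H^1$ data.

The proof relies on the coarea formula and on the fact that level sets are bounded by curves. It does not cover finite difference discretizations, anisotropic or vectorial TV, or higher dimensions.
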